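# The Gradient Complexity of Uniform Stability for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform stability is a standard way to obtain dimension-free generalization bounds for gradient methods. On smooth convex losses, gradient descent is stable but slow, while Nesterov's method is fast but exponentially unstable. Attia and Koren obtained error $O(\log^2 n/T^2)$ and stability $O(T^2/n)$ from $T$ gradients of an empirical risk on $n$ examples, and asked whether the logarithms can be removed. We determine, up to universal constants, how many full gradients a deterministic method needs to reach error $\varepsilon$ with stability $\gamma\le\varepsilon$. In particular, for $n\ge T^4$ the best error compatible with stability $T^2/n$ is $\Theta(\min\{1/(T\log T),\ \log^2 n/T^2\})$, so both logarithms are necessary. Error and stability of order $1/\sqrt n$ take $\Theta(n^{1/4}\log n)$ gradients.

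## I. Introduction

Gradient methods in machine learning must reduce the training loss quickly and return a model that performs well on new data. The second property follows from uniform stability, which limits how much one training example can affect the output [1]. Stability is especially useful in high-dimensional convex learning, where uniform convergence can fail [2]. This paper determines how many gradient evaluations it costs.

On smooth convex losses with $n$ examples, $T$ steps of gradient descent have error $O(1/T)$ and stability $O(T/n)$ [3], [4]. Chen, Jin and Yu [4] showed that error $\varepsilon$ forces stability of order at least $1/(n\varepsilon)$. They conjectured that Nesterov's method [5] meets this limit, with error $O(1/T^2)$ and stability $O(T^2/n)$. Attia and Koren [6] disproved the conjecture by showing that its instability can grow exponentially with $T$.

In [7], Attia and Koren recovered stability $O(T^2/n)$ by solving a regularized problem to high precision. The resulting error is $O(\log^2 n/T^2)$, and they left open whether the logarithmic factors are needed. Later work treats other geometries [8], stochastic momentum [9] and quadratic losses [10]. Full-gradient lower bounds for generalization are known for nonsmooth losses [11]. In the smooth case, the best published query lower bound that we know for stable methods is the $\Omega(1/\sqrt\varepsilon)$ that holds for all methods [12].

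In this paper we show that the number of queries needed for error $\varepsilon$ and stability $\gamma$ is

$$
\Theta\left(\frac1{\sqrt\varepsilon}+\min\left\{\frac1{\varepsilon\log(n\varepsilon\gamma)},\ \frac{\log(1/\gamma)}{\sqrt\varepsilon}\right\}\right)
$$

whenever $9/(n\varepsilon)\le\gamma\le\varepsilon\le1/2$ (Theorem 5). The main contribution is the lower bound (Theorem 4). It covers all deterministic full-gradient methods with dimension-free guarantees, with no linear-span assumption. It follows that the rate in [7] is optimal once $T/\log T$ exceeds $\log^2 n$, for all $T\le n^{1/4}$ (Corollary 1).

Section II gives definitions and states the problem. Section III presents two stable methods, and Section IV proves the lower bound. Section V combines the two.

## II. Preliminaries

### A. Definitions

Let $\mathcal F_d$ be the class of convex, 1-Lipschitz functions on $\mathbb R^d$ with 1-Lipschitz gradient. We identify an example with its loss. A sample is $S=(f_1,\dots,f_n)\in\mathcal F_d^n$, with empirical risk $F_S=\frac1n\sum_i f_i$. Two samples are *neighbors* if they differ in one entry. The letters $c,C$ denote positive universal constants.

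**Definition 1.** A *$T$-query method* $A$, with $T\ge1$, is a deterministic Borel rule, defined in every dimension $d$. It adaptively evaluates $(F_S,\nabla F_S)$ at $T$ points and returns a point $A(S)$. It may depend on $d$, $n$ and the target guarantees.

**Definition 2.** The method is *$\varepsilon$-accurate* if $F_S(A(S))-\min F_S\le\varepsilon$ whenever $F_S$ has a minimizer in the unit ball. It is *$\gamma$-stable* if, for all neighbors $S,S'$,

$$
\sup_{f\in\mathcal F_d}|f(A(S))-f(A(S'))|\le\gamma .
$$

Since $\mathcal F_d$ contains all linear functions of unit slope, stability is equivalent to $\|A(S)-A(S')\|\le\gamma$.

**Definition 3.** The *Moreau envelope* of a convex function $\phi$ is

$$
\operatorname{env}\phi(x)=\min_p\left\{\phi(p)+\tfrac12\|x-p\|^2\right\}.
$$

The minimizer $p$ is the *proximal point* of $x$.

The envelope is convex, and its gradient $x-p$ is 1-Lipschitz. If $\phi$ is $G$-Lipschitz, so is its envelope, and $\phi-G^2/2\le\operatorname{env}\phi\le\phi$.

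### B. Problem Statement

Let $T^*(\varepsilon,\gamma,n)$ be the least $T$ for which an $\varepsilon$-accurate, $\gamma$-stable $T$-query method exists. We seek $T^*$ in the range

$$
0<\gamma\le\varepsilon\le\tfrac12,\qquad K:=n\varepsilon\gamma\ge9. \tag{1}
$$

The condition $\gamma\le\varepsilon$ says that the generalization bound is no larger than the optimization error. The condition on $K$ is, up to a constant, the feasibility limit of [4].

## III. Stable Methods

### A. Regularized Minimization

We first recall the argument of [7].

**Theorem 1** (after [7])**.** Under (1), $T^*\le C\varepsilon^{-1/2}\log(1/\gamma)$.

*Proof.* Let $x_S$ minimize $F_S+\frac\varepsilon2\|\cdot\|^2$. Then $\|x_S\|\le1/\varepsilon$, and $x_S$ has error at most $\varepsilon/2$ when $F_S$ has a minimizer in the unit ball. Neighboring risks have gradients within $2/n$, so strong convexity gives $\|x_S-x_{S'}\|\le2/(n\varepsilon)\le\gamma/2$.

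Nesterov's method [5] locates $x_S$ within distance $\gamma/4$ using $O(\varepsilon^{-1/2}\log(1/(\varepsilon\gamma)))$ queries. Its output is $\gamma$-stable and has error at most $\varepsilon/2+\gamma/4$. Now use $\gamma\le\varepsilon$. ∎

### B. Momentum Between Blocks of Gradient Steps

The second method is the accelerated proximal point scheme [14], [15], with each proximal step replaced by a block of gradient steps. Extra gradient steps are also used to stabilize momentum, for time-varying losses, in [16].

> **Algorithm 1.** Given integers $k,m\ge1$, set $x_0=y_1=0$. For $i=1,\dots,k$:
>
> 1. Obtain $x_i$ from $y_i$ by $m$ steps $z\leftarrow z-\nabla F_S(z)$.
> 2. Set $y_{i+1}=x_i+\frac{i-1}{i+2}(x_i-x_{i-1})$.
>
> Return $x_k$.

**Theorem 2.** Under (1), $T^*\le C\big(\varepsilon^{-1/2}+1/(\varepsilon\log K)\big)$.

*Proof.* A gradient step from $z$ to $z^+$ does not increase $F_S$, and satisfies $2(F_S(z^+)-F_S(v))\le\|z-v\|^2-\|z^+-v\|^2$ for every $v$. Hence

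$$
2m(F_S(x_i)-F_S(v))\le\|y_i-v\|^2-\|x_i-v\|^2 .
$$

Let $x^*$ be a minimizer in the unit ball. Take $\tau_i=(i+1)/2$ and $v=(1-1/\tau_i)x_{i-1}+x^*/\tau_i$. Since $\tau_i^2-\tau_i\le\tau_{i-1}^2$, the quantity

$$
V_i=2m\tau_i^2(F_S(x_i)-F_S(x^*))+\|\tau_ix_i-(\tau_i-1)x_{i-1}-x^*\|^2
$$

is nonincreasing, and $V_1\le1$. The error is therefore at most $2/(mk^2)$.

Gradient steps are nonexpansive [3]. For neighboring samples, $D_i=\max_{j\le i}\|x_j-x'_j\|$ thus satisfies $D_{i+1}\le3D_i+2m/n$, so $D_k\le3^km/n$. Choose

$$
k=\min\{\lfloor\log_3K\rfloor-1,\ \lfloor\varepsilon^{-1/2}\rfloor\},\qquad m=\lceil2/(\varepsilon k^2)\rceil\le3/(\varepsilon k^2).
$$

The method is then $\varepsilon$-accurate and $\gamma$-stable, and uses at most $3/(\varepsilon k)$ queries. ∎

## IV. Lower Bounds

### A. Minimization Without Stability

We begin with the classical bound, obtained by smoothing a maximum of affine functions [12], [13].

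**Lemma 1.** Every $\varepsilon$-accurate $T$-query method has $\varepsilon\ge1/(72T^2)$.

*Proof.* Let $G=(T+1)^{-3/2}/6$, and let every loss be the envelope of

$$
G\max\Big\{-6G(T+1),\ \max_{1\le t\le T+1}(\langle v_t,x\rangle-3Gt)\Big\}.
$$

Regard the output as query $T+1$. Choose the $v_t$ orthonormal, with $v_t$ orthogonal to the first $t$ queries. Within distance $G$ of query $t$, terms of index greater than $t$ are inactive, so these choices can be made online.

The value at the output is at least $-3G^2(T+1)-G^2/2$. The minimum is $-6G^2(T+1)$, attained at the unit vector $-6G(T+1)\sum_t v_t$. The gap is at least $2G^2(T+1)\ge1/(72T^2)$. ∎

### B. Loss Functions With Many Scales

Our hard loss is a chain of $k$ stages. Each gradient that advances a stage also carries a small component in auxiliary coordinates, which we call a *tag*. There are tags at $L$ scales, and the contribution of each scale to the loss is cut off from below by a *floor*.

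When a query reaches a floor, the adversary lowers the floor and introduces a new tag. The total cost of doing this, over all scales, is bounded independently of $L$. Some scale therefore remains inexpensive. We use that scale to join two copies of the loss at an angle that grows geometrically along the chain.

Fix a power of two $k\ge16$ and integers $L\ge1$ and $T\ge k$. With $C_0=2^{20}\cdot10^9$, assume

$$
\varepsilon\,(kT+T^2/L^2)\le1/(288C_0). \tag{2}
$$

Set

$$
\Delta=\frac1{288k^2\varepsilon},\qquad N=\sqrt{\Delta/C_0},\qquad R=3k^{3/2}\Delta .
$$

Then

$$
N^2\ge T/k\ge1,\qquad N\ge T/(kL). \tag{3}
$$

Also set $q=\log_2k$, $\Sigma=\{1,\dots,k\}\times\{0,\dots,q\}$, and

$$
\iota=\frac1{8q}\le\frac1{32},\qquad \bar\eta=\frac{\iota}{8\sqrt T},\qquad \delta_\ell=2^{-\ell}\,\bar\eta\,|\Sigma|^{-1/4}.
$$

*The space.* A point $x$ of the Euclidean space $\mathcal H$ consists of scalars $y_0,\dots,y_k$ and vectors $u_\sigma=(u_\sigma^0,\dots,u_\sigma^L)$ for $\sigma\in\Sigma$. Each $u_\sigma^\ell\in\mathbb R^{T+1}$ has entries indexed by the *times* $0,\dots,T$. Let $e_j$ be the unit vector of coordinate $y_j$. Define the blocks $x_0=y_0$ and $x_j=(y_j,u_{j,0},\dots,u_{j,q})$, and put

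$$
r_j=\sqrt{1+\|x_j\|^2},\qquad \rho_j=r_{j-1}+r_j .
$$

*The state.* For each $\sigma$, the adversary keeps a list of pairs $(a,b)$. For $1\le\ell\le L$ it also keeps a number $B_\sigma^\ell>0$ and a vector $\omega_\sigma^\ell\in\mathbb R^{T+1}$. The list and the numbers define

$$
\varphi_\sigma(u)=\max_{(a,b)}\Big\{\langle a^0,u^0\rangle+\sum_{\ell=1}^L\max\{\langle a^\ell,u^\ell\rangle,-B_\sigma^\ell\}-b\Big\}. \tag{4}
$$

Initially $B_\sigma^\ell=N\delta_\ell^2$, and the list holds one pair, with $b=0$ and $a^0=0$. For $\ell\ge1$, the vectors $a^\ell$ and $\omega_\sigma^\ell$ have entries $\delta_\ell$ and $1/\delta_\ell$, respectively, at time $0$, and vanish elsewhere.

After round $t$, all vectors $a$ and $\omega$ will vanish at times greater than $t$, and every listed pair will satisfy

$$
b\ge0,\qquad \|a\|^2\le(t+1)\bar\eta^2,\qquad \langle\omega_\sigma^\ell,a^\ell\rangle=1\quad(1\le\ell\le L). \tag{5}
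$$

In particular, $\varphi_\sigma(0)=0$ and $\varphi_\sigma$ is $\iota/4$-Lipschitz. The *cost* of scale $\ell$ is

$$
E_\sigma^\ell=B_\sigma^\ell/\delta_\ell^2+\delta_\ell^2\|\omega_\sigma^\ell\|^2 ,
$$

which starts at $N+1$.

Call $x$ *balanced* if, for each $\sigma$, the number $\langle\omega_\sigma^\ell,u_\sigma^\ell\rangle$ is the same for all $1\le\ell\le L$, and

$$
\sum_{s=0}^q\langle\omega_{j,s}^\ell,u_{j,s}^\ell\rangle=-y_j\qquad(1\le j\le k). \tag{6}
$$

Balanced points form a subspace. It contains $e_0$, and it contains $-e_j+a$ for every slope $a$ listed for $(j,s)$.

*The functions.* Define

$$
\psi_{j,s}(x)=|y_0|-y_j-j\Delta+\tfrac18\rho_j+\iota(s\rho_j-2^s\Delta)+\varphi_{j,s}(u_{j,s}). \tag{7}
$$

Let $\Psi=\max_\sigma\psi_\sigma$ and $\Psi_+=\max\{\Psi,0\}$. These functions are convex and 2-Lipschitz, and $\Psi(0)\le0$. On $\mathcal H\times\mathbb R$, let

$$
\phi(x,\xi)=\max\{0,\ \Psi(x),\ 4(\|(x,\xi)\|-R)\}.
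$$

The coordinate $\xi$ will represent the part of a query outside $\mathcal H$.

The bound $|\varphi_{j,s}|\le\iota r_j/4$ gives

$$
|\psi_{j,s+1}-\psi_{j,s}-\iota(\rho_j-2^s\Delta)|\le\iota\rho_j/2\qquad(s<q), \tag{8}
$$

$$
\psi_{j,0}\ge|y_0|-y_j-(j+\tfrac18)\Delta, \tag{9}
$$

$$
\Psi_+\ge|y_0|-r_{j-1}-j\Delta+\tfrac78\Delta\qquad(1\le j\le k). \tag{10}
$$

For $j\ge2$, (10) follows from (9). For $j=1$, its right side is negative.

### C. Answering a Query

**Lemma 2.** Let $1\le t\le T$, let $x$ be balanced and vanish at times $t$ and later, and let $\xi\in\mathbb R$. The adversary can add at most one pair to each list, increase the $B_\sigma^\ell$, and set the time-$t$ entries of the $\omega_\sigma^\ell$, while preserving (5), so that the following hold. Here $(p,\zeta)$ is the proximal point of $(x,\xi)$ for the updated $\phi$.

1. The point $p$ is balanced and vanishes at times greater than $t$.
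2. Later updates change neither this proximal point nor the value of $\phi$ there.
3. There are weights $w_\sigma\ge0$ with $\sum_\sigma w_\sigma\le1$. If $w_\sigma=0$, the state of $\sigma$ is unchanged. If $w_\sigma>0$, then $\psi_\sigma(p)=\Psi(p)$, now and after all later updates.
4. Each $E_\sigma^\ell$ increases by at most $\chi_\sigma^\ell+w_\sigma/N$, where $\chi_\sigma^\ell\ge0$ and
$$
\sum_{\ell=1}^L\chi_\sigma^\ell\le162\sqrt{w_\sigma+1/|\Sigma|}.
$$

*Proof.* **Step 1: an auxiliary program.** For $z\in\mathbb R_+^L$, define the convex function

$$
h(z)=\sum_{\ell=1}^L\Big(\tfrac23\delta_\ell(z^\ell)^{3/2}+\delta_\ell^2z^\ell/\bar\eta\Big).
$$

Introduce variables $z_\sigma\in\mathbb R_+^L$ and $\tau_\sigma\in\mathbb R$. Form $\tilde\phi$ from the current $\phi$ by two changes. Replace $B_\sigma^\ell$ by $B_\sigma^\ell+\delta_\ell^2z_\sigma^\ell$, and count $\tau_{j,s}$ as an additional coordinate of block $j$ in every norm. Solve

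$$
\min\ \tilde\phi(\tilde p,\zeta,\tau,z)+\tfrac12\big(\|\tilde p-x\|^2+(\zeta-\xi)^2+\|\tau\|^2\big)
\quad\text{subject to } h(z_\sigma)\le\tau_\sigma, \tag{11}
$$

over $\tilde p$ vanishing at times $t$ and later. This program is convex, coercive and strictly feasible, so it has a solution satisfying the KKT conditions. Let $w_\sigma$ be the weight of $\psi_\sigma$ in the resulting subgradient of the outer maximum, and let $\mu_\sigma\ge0$ be the constraint multiplier.

Fix $\sigma=(j,s)$ and omit it from the notation. Write $\tilde u$ for its component of $\tilde p$, put $\tilde B^\ell=B^\ell+\delta_\ell^2z^\ell$, and let $\tilde\varphi$ be (4) with these floors. Each affine branch of (4) is given by a pair $(a,b)$ and the set of scales at which the floor is used. The KKT subgradient averages branches that are active at $\tilde u$. For this average, let

- $W^\ell\in[0,1]$ be the weight of the branches using floor $\ell$;
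- $\bar a$ be the mean slope, where a floor has slope zero;
- $\bar b$ be the mean of $b$.

Then

$$
\tilde\varphi(\tilde u)=\langle\bar a,\tilde u\rangle-\bar b-\sum_\ell W^\ell\tilde B^\ell,\qquad
\langle\bar a^\ell,\tilde u^\ell\rangle\ge-(1-W^\ell)\tilde B^\ell, \tag{12}
$$

and $\langle\omega^\ell,\bar a^\ell\rangle=1-W^\ell$.

The norm terms contribute nonnegative multiples of each block. Hence, for some $\kappa_j\ge1$, stationarity reads

$$
\kappa_j\tilde p_j=x_j-\sum_s w_{j,s}(-e_j+\bar a_{j,s}),\qquad \kappa_j\tau=\mu, \tag{13}
$$

$$
w\delta_\ell^2W^\ell\le\mu\big(\delta_\ell\sqrt{z^\ell}+\delta_\ell^2/\bar\eta\big),\quad\text{with equality if }z^\ell>0. \tag{14}
$$

If $\tau=0$, then $z=0$, $\mu=0$ and $wW^\ell=0$ for all $\ell$. We leave the state of $\sigma$ unchanged. In Steps 2 and 3, assume $\tau>0$. Then $\mu>0$, so $\tau=h(z)$ and $z\ne0$. By (13) and (14),

$$
w>0,\qquad \eta:=\mu/w\le\bar\eta,\qquad \tau\le w\eta .
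$$

**Step 2: the update.** Put $\alpha_\ell=\delta_\ell W^\ell/\eta$ and $\alpha=\sum_\ell\alpha_\ell>0$. Let $\nu$ be the unit vector supported at time $t$ whose nonnegative entries at the different scales satisfy

$$
\nu_\ell^2=\min\Big\{\frac{\alpha_\ell}{\alpha},\ \frac{W^\ell N\delta_\ell^2}{\eta\tau}\Big\}\quad(\ell\ge1),\qquad
\nu_0^2=1-\sum_{\ell\ge1}\nu_\ell^2 .
$$

Replace $B^\ell$ by $\tilde B^\ell$, and add the pair

$$
a=\bar a+\eta\nu,\qquad b=\bar b+\sum_\ell W^\ell\tilde B^\ell-\eta\tau .
$$

Set the time-$t$ entry of $\omega^\ell$ to $W^\ell/(\eta\nu_\ell)$, or to zero if $W^\ell=0$.

By (14) and convexity of $h$,

$$
\sum_\ell W^\ell\delta_\ell^2z^\ell=\eta\langle z,\nabla h(z)\rangle\ge\eta\tau .
$$

Thus $b\ge\bar b+\sum_\ell W^\ell B^\ell$, with the old $B^\ell$. All of (5) now follows.

Suppose $u$ vanishes at times $t$ and later. By convexity, the new pair's term in (4) is at most the average, over the branches above, of

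$$
\langle a'^0,u^0\rangle+\sum_{\ell\text{ not at floor}}\max\{\langle a'^\ell,u^\ell\rangle,-B^\ell\}-\sum_{\ell\text{ at floor}}B^\ell-b',
$$

where $(a',b')$ is the branch's pair. Each such expression is at most the old $\varphi(u)$. Lowering floors cannot increase the other terms. Therefore

$$
\varphi_{\rm new}(u)\le\varphi_{\rm old}(u)\quad\text{if } u \text{ vanishes at times } t \text{ and later}. \tag{15}
$$

Now take $u=\tilde u-\tau\nu$. By (12) and the choice of $\nu_\ell$,

$$
\langle a^\ell,u^\ell\rangle\ge-(1-W^\ell)\tilde B^\ell-\eta\tau\nu_\ell^2\ge-\tilde B^\ell .
$$

The new pair's term at $u$ therefore equals $\langle a,u\rangle-b=\tilde\varphi(\tilde u)$. The old pairs do not depend on time-$t$ entries. Hence

$$
\varphi_{\rm new}(u)=\langle a,u\rangle-b=\tilde\varphi(\tilde u). \tag{16}
$$

**Step 3: the cost.** From (14) and $h(z)=\tau\le w\eta$,

$$
\sqrt{z^\ell}\le\alpha_\ell\le\sqrt{z^\ell}+\frac{\delta_\ell}{\bar\eta},\qquad
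\sqrt{z^\ell}\le\min\Big\{\frac{\delta_\ell}{\eta},\ \Big(\frac{3w\eta}{2\delta_\ell}\Big)^{1/3}\Big\}.
$$

Split the sum over $\ell$ according to whether $\delta_\ell/\eta\le(3w/2)^{1/4}$. Both parts are bounded by geometric series, so

$$
\sum_\ell\sqrt{z^\ell}\le\Big(2+\frac1{1-2^{-1/3}}\Big)(3w/2)^{1/4}\le8w^{1/4}.
$$

It follows that $\alpha\le9(w+1/|\Sigma|)^{1/4}$. The increase in $E^\ell$ is

$$
z^\ell+\frac{\alpha_\ell^2}{\nu_\ell^2}\le z^\ell+\alpha_\ell\alpha+\frac wN,
$$

where $0/0=0$. Take $\chi^\ell=z^\ell+\alpha_\ell\alpha$. Its sum is at most $2\alpha^2$, which proves part 4.

**Step 4: the proximal point.** Let $p=\tilde p-\sum_{\sigma:\tau_\sigma>0}\tau_\sigma\nu_\sigma$. By (16), every branch of the updated $\phi$ has the same value at $(p,\zeta)$ as the corresponding branch in (11). Write $a_\sigma$ for the new slope if $\tau_\sigma>0$, and for $\bar a_\sigma$ otherwise. Then (13) becomes

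$$
\kappa_jp_j=x_j-\sum_s w_{j,s}(-e_j+a_{j,s}). \tag{17}
$$

Whenever $w_\sigma>0$, the vector $a_\sigma$ is an average of listed slopes whose affine functions $\langle a,\cdot\rangle-b$ attain $\varphi_\sigma$ at $p$. So (17), together with the unchanged conditions in $y_0$ and $\zeta$, shows that $(p,\zeta)$ is the proximal point. It also proves part 1.

These affine functions remain minorants of $\varphi_\sigma$ after later updates. By (15), no later update increases any $\varphi_\sigma$ at $p$. Thus the branches of positive weight keep their values, remain maximal, and keep the subgradients used above. Parts 2 and 3 follow. ∎

### D. A Contraction That Decreases the Loss

From now on, $\Psi$ and balancedness refer to the state after $T$ applications of Lemma 2. Earlier balanced points remain balanced, since only later entries of $\omega$ change. Put

$$
\bar m=\delta_L^2N/(k\Delta)\le\iota .
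$$

**Theorem 3.** There is a diagonal matrix $0\preceq\Lambda\prec I$ with $\Lambda e_j=(1-m_j)e_j$, and an index $1\le j_*\le k/2$ determined by $\Lambda$, such that

$$
m_0\le\frac{R^2}{4n^2},\qquad m_{j_*}\ge\min\Big\{\bar m,\ \frac{2^kR^2}{4n^2}\Big\}, \tag{18}
$$

and, for every balanced $x$,

$$
\Psi(\Lambda x)\le\Psi_+(x)-\min_jm_j. \tag{19}
$$

The matrix $\Lambda$ belongs to a finite set that depends only on $k,L,T,\varepsilon,n$.

*Proof.* **Step 1: most stages are inexpensive.** Let $w_{t\sigma}$ and $p_t$ be the weights and the point of round $t$. Define

$$
M_\sigma=\#\{t:w_{t\sigma}>0\},\qquad T_\sigma=\sum_t(w_{t\sigma}+1/|\Sigma|).
$$

For each $\sigma$, choose a scale $\ell(\sigma)$ of least cost, and let $N_\sigma$ be that cost rounded up. Lemma 2, averaging over scales, and Cauchy–Schwarz give

$$
N\le N_\sigma\le N+2+\frac{T_\sigma}N+\frac{162\sqrt{M_\sigma T_\sigma}}L. \tag{20}
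$$

Since $\sum_\sigma T_\sigma\le2T$, all but at most $k/16$ stages $j$ satisfy

$$
\sum_sT_{j,s}\le32T/k. \tag{21}
$$

Next, put $J_t=(|y_0(p_t)|-\Psi(p_t))/\Delta$. Suppose $w_{t,(j,s)}>0$ and $s<q$. Then $\psi_{j,s}$ is maximal at $p_t$, so (8) gives $\rho_j\le2^{s+1}\Delta$ there. Substituting in (7) yields $|J_t-j|\le3\cdot2^s$.

We claim that all but at most $k/16$ stages satisfy

$$
M_{j,s}\le304\cdot2^sT/k\qquad\text{for all }s. \tag{22}
$$

This always holds for $s=q$. Each stage that fails (22) is therefore the center of an interval of radius $3\cdot2^s$ that contains $J_t$ for more than $304\cdot2^sT/k$ rounds. By the finite Vitali covering lemma, there is a disjoint subfamily whose threefold dilations cover all these intervals. Disjointness gives $\sum2^s\le k/304$ over the subfamily. Each dilation contains at most $19\cdot2^s$ integers, which proves the claim.

Call stage $j$ *live* if $j\le k/2$ and both (21) and (22) hold. At least $3k/8$ stages are live. For a live stage, (3) and (20) give

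$$
\sum_s2^{-s}N_{j,s}^2\le4\cdot35^2N^2+2\cdot162^2\cdot304\cdot32\Big(\frac T{kL}\Big)^2\le10^9N^2. \tag{23}
$$

**Step 2: the matrix.** Set $m_j=32m_{j-1}$ if $j$ is live, and $m_j=m_{j-1}/32$ otherwise. Take $m_0$ as large as possible subject to $m_0\le R^2/(4n^2)$ and $\max_jm_j\le\bar m$. We have $m_{k/2}\ge32^{k/4}m_0\ge2^km_0$, and the sequence decreases after $k/2$. Its first maximizer $j_*$ therefore satisfies (18).

If $j=0$ or $j$ is not live, let $\Lambda$ act on block $j$ as $(1-m_j)I$. On a live block, let it act as

$$
(1-m_j)\Big(I-\sum_s\lambda_{j,s}\Pi_{j,s}\Big),\qquad
\lambda_{j,s}=\frac{2^{s-12}m_j\Delta}{\delta_{\ell(j,s)}^2N_{j,s}}\le1,
$$

where $\Pi_\sigma$ projects onto $u_\sigma^{\ell(\sigma)}$. The $N_\sigma$ are bounded integers, so only finitely many matrices can arise.

Let $g_j=r_j(x)-r_j(\Lambda x)\ge0$. Since $g_j\ge(r_j(x)^2-r_j(\Lambda x)^2)/(2r_j(x))$, every block satisfies

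$$
g_j\ge\tfrac12m_j(r_j-1). \tag{24}
$$

Here and below, unmarked quantities are evaluated at $x$.

For a live block, (23) and the definition of the cost give

$$
\sum_s\frac{\|\omega_{j,s}^{\ell(j,s)}\|^2}{\lambda_{j,s}}\le\frac{2^{12}\cdot10^9N^2}{m_j\Delta}=\frac1{256m_j}.
$$

If $x$ is balanced, we may use a different scale in each term of (6). Cauchy–Schwarz then gives $\sum_s\lambda_{j,s}\|\Pi_{j,s}x\|^2\ge256m_jy_j^2$. Since $m_j\le1/2$, (24) improves to

$$
g_j\ge\tfrac12m_j(r_j-1)+64m_jy_j^2/r_j. \tag{25}
$$

It remains to prove $\psi_{j,s}(\Lambda x)\le\Psi_+(x)-m_j$ for each $(j,s)$.

**Step 3: live stages.** For $B>0$ and $\lambda\in[0,1]$,

$$
\max\{(1-\lambda)v,-B\}\le\max\{v,-B\}+\lambda B .
$$

Hence $\Lambda$ increases $\varphi_{j,s}$ by at most $2^{s-12}m_j\Delta+\iota m_jr_j/4$, and

$$
\psi_{j,s}(\Lambda x)-\psi_{j,s}(x)\le m_j|y_j|-\tfrac18(g_{j-1}+g_j)+2^{s-12}m_j\Delta+\tfrac\iota4m_jr_j .
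$$

Apply (25) to $g_j$, and (24) to $g_{j-1}$ with $m_{j-1}=m_j/32$. Using $|y_j|\le r_j/32+8y_j^2/r_j$, we get

$$
\psi_{j,s}(\Lambda x)-\psi_{j,s}(x)\le m_j\big(1+2^{s-12}\Delta-2^{-9}\rho_j\big). \tag{26}
$$

If $\rho_j\ge2^s\Delta/4$, the right side is at most $-m_j$, because $\Delta\ge2^{13}$.

Suppose instead that $\rho_j<2^s\Delta/4$. For $s\ge1$, (8) gives

$$
\psi_{j,s}-\psi_{j,s-1}\le\iota\big(\tfrac32\rho_j-2^{s-1}\Delta\big)\le-\iota2^s\Delta/8 .
$$

For $s=0$, (7) and (10) give $\psi_{j,0}-\Psi_+\le\frac32\rho_j-\frac78\Delta\le-\Delta/2$. In both cases $\psi_{j,s}\le\Psi_+-\iota2^s\Delta/8$. Adding (26) and using $m_j\le\iota$ proves the required bound.

**Step 4: other stages.** Let $\theta=\frac18+\iota s\in[\frac18,\frac14]$. The part of $\psi_{j,s}$ that depends on block $j$ is $-y_j+\theta r_j+\varphi_{j,s}$. It is convex and equals $\theta$ at zero. Also $\theta g_{j-1}\ge2m_j(r_{j-1}-1)$, by (24) and $m_{j-1}=32m_j$. Therefore

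$$
\begin{aligned}
\psi_{j,s}(\Lambda x)&\le(1-m_j)\psi_{j,s}(x)+m_j\big(|y_0|+\theta r_{j-1}-j\Delta+\theta\big)-\theta g_{j-1}\\
&\le(1-m_j)\psi_{j,s}(x)+m_j\big(|y_0|-r_{j-1}-j\Delta+3\big).
\end{aligned}
$$

By (10), this is at most $\Psi_+(x)-m_j$. ∎

**Remark 1.** The factor $1/L$ in (20) produces the logarithm in the final bound. The index $s$ gives a stage separate tags for queries at different distances from it. This keeps the condition on $T/L$ in (2) independent of the number of stages.

### E. Two Neighboring Samples

We now find two runs of a given method whose relative position is described by $\Lambda$. We join their losses by taking a maximum before smoothing, a device related to smooth convex interpolation [17].

**Theorem 4.** Let $k\ge16$ be a power of two, let $L\ge1$ and $T\ge k$ be integers, and assume (2). Every $\varepsilon$-accurate, $\gamma$-stable $T$-query method satisfies

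$$
\gamma\ge c_1\min\Big\{\frac{2^{k/2}}{kn\varepsilon},\ 4^{-L}\varepsilon^{0.9}\Big\},
$$

where $c_1>0$ is universal.

*Proof.* Rescale lengths by $2R$ and function values by $4R^2$. Smoothness is unchanged. Losses may now be $2R$-Lipschitz, and the method moves by at most $2R\gamma$ between neighbors. Its error is at most $4R^2\varepsilon=k\Delta/8$ whenever a minimizer has norm at most $2R$.

**Step 1: one run.** Let $Z:\mathcal H\to\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries. We build an isometry $U:\mathcal H\to\mathbb R^d$ one direction at a time. To embed a unit vector $v$ orthogonal to those already embedded, project $Zv$ off all points submitted so far and all previous images, and normalize. Begin by embedding $e_0$.

Write query $t$ as $X_t=Ux_t+X_t^\perp$, where $x_t$ lies in the embedded subspace and $X_t^\perp$ is orthogonal to its image. Apply Lemma 2 to $(x_t,\|X_t^\perp\|)$, obtaining $(p_t,\zeta_t)$. Extend $U$ to include $p_t$, and set

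$$
P_t=Up_t+\zeta_tX_t^\perp/\|X_t^\perp\|,
$$

omitting the last term if $X_t^\perp=0$. Answer with the value and gradient

$$
\phi(p_t,\zeta_t)+\tfrac12\|X_t-P_t\|^2-\langle Ue_0,X_t\rangle,\qquad X_t-P_t-Ue_0 .
$$

The embedded subspace is spanned by $e_0,p_1,\dots,p_t$, so Lemma 2 applies again in the next round. Once the output $\hat X$ is submitted, embed the remaining directions by the same rule. All of the adversary's choices have semialgebraic descriptions and can be made measurably.

Later images are orthogonal to $X_t$, so $U^\top X_t=x_t$ and $U^\top P_t=p_t$. By Lemma 2, all answers are exact for

$$
F_U=\operatorname{env}\phi_U-\langle Ue_0,\cdot\rangle,\qquad
\phi_U(X)=\max\{0,\ \Psi(U^\top X),\ 4(\|X\|-R)\}.
$$

Consider the point with $y_0=k\Delta$, $y_1=\dots=y_k=2k\Delta$ and all $u_\sigma=0$. It has norm at most $R$ and satisfies $\Psi\le0$. Thus $\min F_U\le-k\Delta$. For $\|X\|\ge2R$ we have $F_U(X)\ge3\|X\|-4R-8>0$. The accuracy guarantee therefore applies to the sample of $n$ copies of $F_U$, and gives $F_U(\hat X)\le-7k\Delta/8$.

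By (9), $F_U(X)\ge-\langle Ue_j,X\rangle-(j+\frac18)\Delta-1$. Consequently,

$$
\|\hat X\|\le2R,\qquad \langle Ue_j,\hat X\rangle\ge k\Delta/4\quad(1\le j\le k/2). \tag{27}
$$

Each new direction $v$ is determined by the past and is orthogonal to the earlier directions. Conditionally on the past, $Zv$ is therefore $\mathcal N(0,I/d)$. The subspace that we remove has dimension at most $T+1+\dim\mathcal H$. Hence

$$
\|U-Z\|\to0\quad\text{in probability as }d\to\infty. \tag{28}
$$

**Step 2: two correlated runs.** Fix $\beta>0$ such that $(1+40R)\beta\le\min_jm_j$ for every matrix in the finite set of Theorem 3.

On the ball of radius $2R$, all possible functions $\Psi$ are uniformly bounded and 2-Lipschitz. By the Arzelà–Ascoli theorem, we can divide the runs into finitely many measurable classes so that, within a class, $\Lambda$ is the same and the functions $\Psi$ differ by at most $\beta$ on that ball. The number $Q$ of classes does not depend on $d$.

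Choose a class $\mathcal E$ of probability at least $1/Q$, and let $\Lambda$ be its matrix. With independent copies $Z_0,Z_1,Z_2$ of the Gaussian matrix, put

$$
Z=Z_0\Lambda^{1/2}+Z_1(I-\Lambda)^{1/2},\qquad Z'=Z_0\Lambda^{1/2}+Z_2(I-\Lambda)^{1/2}.
$$

Both have the original law, and they are independent and identically distributed given $Z_0$. Thus

$$
\Pr(Z,Z'\in\mathcal E)=\mathbb E\big[\Pr(Z\in\mathcal E\mid Z_0)^2\big]\ge1/Q^2 .
$$

Use primes for the run driven by $Z'$.

We can also write $Z'=Z\Lambda+Y(I-\Lambda^2)^{1/2}$, where $Y$ is a copy of $Z$ independent of $Z$. For a vector $P$ determined by $Z$, we have $\mathbb E[\|Y^\top P\|^2\mid Z]=\|P\|^2\dim\mathcal H/d$. Together with (28), this shows that, with probability tending to one,

$$
\|U'^\top P-\Lambda U^\top P\|\le\beta\|P\|\quad\text{for }P\in\{P_1,\dots,P_T,\hat X,Ue_0,Ue_{j_*}\}. \tag{29}
$$

The same holds with the runs exchanged. For large $d$, we can therefore fix two runs in $\mathcal E$ that satisfy both versions of (29).

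**Step 3: one loss for both runs.** We claim that $\Psi'(U'^\top P_t)\le\phi_U(P_t)$ for every $t$. If $\|P_t\|\ge2R$, then

$$
\Psi'(U'^\top P_t)\le2\|P_t\|\le4(\|P_t\|-R).
$$

Otherwise, (29), (19) and balancedness of $p_t$ give

$$
\Psi'(U'^\top P_t)\le\Psi(\Lambda p_t)+\beta+4R\beta\le\Psi_+(p_t).
$$

This proves the claim.

Let $\phi^\star=\max\{\phi_U,\phi'_{U'}\}$ and $f=\operatorname{env}\phi^\star$. We have $\phi^\star\ge\phi_U$, with equality at every $P_t$. So $P_t$ is still the proximal point of $X_t$, and $f$ has the same value and gradient there as $\operatorname{env}\phi_U$. The same argument applies to the second run.

By (29), $\|(U-U')e_j\|^2\le2m_j+2\beta\le4m_j$ for $j\in\{0,j_*\}$. Let $S$ consist of $n$ copies of $f-\langle Ue_0,\cdot\rangle$. Obtain $S'$ by replacing one copy with

$$
f-\langle Ue_0+n(U'-U)e_0,\ \cdot\,\rangle .
$$

By (18), these losses are Lipschitz with constant at most $5+R\le2R$, so they are admissible. The two empirical risks are $f-\langle Ue_0,\cdot\rangle$ and $f-\langle U'e_0,\cdot\rangle$. Since the method is deterministic, $A(S)=\hat X$ and $A(S')=\hat X'$.

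**Step 4: the outputs are far apart.** Let $v=(U-U')e_{j_*}$. Applying (27) and (29) to both runs gives

$$
\langle v,\hat X-\hat X'\rangle\ge\tfrac12m_{j_*}k\Delta-4R\beta\ge\tfrac25m_{j_*}k\Delta .
$$

Since $\|v\|\le2\sqrt{m_{j_*}}$ and $\|\hat X-\hat X'\|\le2R\gamma$, we obtain

$$
\gamma\ge\tfrac1{30}\sqrt{m_{j_*}/k}.
$$

It remains to evaluate (18). First, $R/\sqrt k=1/(96k\varepsilon)$. Second, $T\le kNL$ and $k^2\le1/\varepsilon$ give

$$
\frac{\bar m}k=\frac{4^{-L}\iota^2N}{64T\sqrt{|\Sigma|}\,k^2\Delta}
\ge\frac{c\,4^{-L}\varepsilon}{Lk^{3/2}\log^{5/2}k}
\ge c\,16^{-L}\varepsilon^{1.8}.
$$

The theorem follows. ∎

## V. Optimal Complexity

**Theorem 5.** Under (1), with universal constants,

$$
T^*(\varepsilon,\gamma,n)=\Theta\left(\frac1{\sqrt\varepsilon}+\min\left\{\frac1{\varepsilon\log K},\ \frac{\log(1/\gamma)}{\sqrt\varepsilon}\right\}\right).
$$

*Proof.* Theorems 1 and 2 give the upper bound. Let $T=T^*$. Lemma 1 gives $T\ge c/\sqrt\varepsilon$, which also settles the case in which $\gamma$ exceeds a universal constant.

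Otherwise, let $L$ be the largest integer with $c_14^{-L}>\gamma^{0.1}$. Then $L\ge1$ and $L\ge c\log(1/\gamma)$. Let $k\ge16$ be the smallest power of two with $c_12^{k/2}/k>K$, so that $k\le C\log K$.

If $T<k$, Lemma 1 gives $T\ge1/(72\varepsilon k)$, which suffices. Suppose $T\ge k$. Since $\varepsilon\ge\gamma$, our choices make the conclusion of Theorem 4 false. Hence (2) fails, and

$$
T\ge c\min\{1/(\varepsilon k),\ L/\sqrt\varepsilon\}. \qquad∎
$$

The first consequence answers the question of [7].

**Corollary 1.** For $T\ge3$ and $n\ge T^4$, the best worst-case error of a $T$-query method with stability $T^2/n$ is

$$
\Theta\left(\min\left\{\frac1{T\log T},\ \frac{\log^2n}{T^2}\right\}\right).
$$

*Proof.* Here $\gamma=T^2/n\le T^{-2}$ and $\frac12\log n\le\log(1/\gamma)\le\log n$.

For the lower bound, let $\varepsilon$ be 648 times the method's error. We may assume $\varepsilon\le1/2$. Lemma 1 gives $\varepsilon\ge9/T^2$, so (1) holds, with $K=\varepsilon T^2\le T^2$. Theorem 5 gives $T\ge c\min\{1/(\varepsilon\log T),\ \log n/\sqrt\varepsilon\}$, as required.

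For the upper bound, let $\varepsilon$ be a sufficiently large constant times the stated minimum. If $\varepsilon>1/2$, output the origin. Otherwise (1) holds, and $\log K\ge c\log T$ whenever the first term is the minimum. Theorem 5 then gives $T^*\le T$. ∎

The second consequence concerns the parameters at which stability certifies the optimal statistical rate. It follows by substitution in Theorem 5.

**Corollary 2.** For every fixed $a\ge3$, as $n\to\infty$,

$$
T^*(a/\sqrt n,\ a/\sqrt n,\ n)=\Theta(n^{1/4}\log n).
$$

**Remark 2.** When $K$ is a constant, the method lies on the optimal trade-off curve of [4]. Within (1), the complexity is then $\Theta(\min\{1/\varepsilon,\ \log n/\sqrt\varepsilon\})$. Plain gradient descent is thus optimal for $\varepsilon\ge1/\log^2n$, and regularized acceleration is optimal for smaller $\varepsilon$.

**Remark 3.** The lower bound concerns deterministic methods that access the sample through the empirical risk. It does not cover randomized methods or access to individual losses. The proof uses a large finite dimension, which we have not tried to minimize.

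## VI. Summary

We have determined the number of full gradients needed for deterministic, uniformly stable minimization of smooth convex losses, throughout the range (1). One of two simple methods is always optimal: momentum between blocks of gradient steps, or accurate solution of a regularized problem. In particular, the $\log^2n$ factor in the error of stable acceleration cannot be reduced, except in the short-horizon regime identified in Corollary 1. Whether the same formula holds for randomized methods is not settled here.
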